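# Belief Propagation with a small seed prior can find only a fraction of a patient zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a sharp limit on the Belief Propagation (BP) method of Altarelli et al. for epidemics of unknown age. We consider an SIR outbreak with one seed and fixed true age on a random $k$-regular graph of $N$ nodes, with transmission and recovery probabilities in $(0,1)$. Nodes are unobserved with probability $\xi$, where $1/(k-1)<\xi<1$. We assume that an infectious node is seen and that the outbreak touches a large unobserved cluster. The algorithm receives a seed prior $\gamma\le N^{-C}$, for a large constant $C$, and the upper bound $a\log N/\log[(k-1)\xi]$ on the age. For every $a>0$, the exact posterior locates the seed within a bounded distance. For $a<1/2$, every BP fixed point asymptotically reproduces this posterior. For $1/2<a<1$, every fixed point ranks first a node at distance of order $\log N$ from the outbreak. Finally, let $m$ be a positive integer with $1-1/m<a<1-1/(m+1)$. At a fixed point of lowest Bethe free energy, the sum of all seed probabilities then tends to $1/m$ as $\gamma\to0$, although the exact sum is at least one.

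---

An investigator who finds a cluster of cases rarely knows when it started, or who else has been infected. A Bayesian method can accommodate both gaps: it leaves untested individuals unconstrained and allows a generous window for the starting time. For an approximate method, one would like to know how wide this window can safely be.

Rigorous guarantees for source detection mostly concern centrality estimators on trees and sparse random graphs [2,3]. Likelihood-based approaches include dynamic message passing [4] and the BP method of Altarelli, Braunstein, Dall'Asta, Lage-Castellanos and Zecchina [1], later extended to noisy tests [5]. BP is exact on trees. It handles an unknown age by letting each node become infected spontaneously at any time, and it selects single-seed explanations through a very small prior. On random graphs with a positive density of seeds, cavity calculations and simulations indicate that BP is Bayes-optimal over wide parameter ranges [6,7]. The same studies report convergence problems at low seed density, for which replica symmetry breaking has been proposed as a cause [8]. To our knowledge, no threshold for the correctness of the single-seed algorithm on these graphs has been proved.

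In this Letter we establish such a threshold for young, partially observed outbreaks and a sufficiently small prior. Beyond it, BP goes wrong even though the outbreak is a tree of bounded size and the exact posterior remains informative. We use the description of BP through computation trees and graph covers [9–12]. The spurious explanations that we find are analogous to the pseudocodewords of coding theory [11].

*SIR epidemics of unknown age.* We use the representation of [1]. Time runs from $0$ to $L$ and the snapshot is taken at time $L$, so $L$ is the assumed bound on the age. The nodes of a graph $G$ carry independent variables $X_i=(\sigma_i,g_i,(s_{ij})_{j\in\partial i})$:

- The spontaneous infection time $\sigma_i$ takes each value in $\{0,\dots,L\}$ with probability $\gamma$, and is otherwise infinite. If $\sigma_i=L-\tau$, then $i$ is a *seed of age* $\tau$. We write $\Gamma=(L+1)\gamma$.
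- The recovery delay $g_i\ge0$ has law $\mu(1-\mu)^g$.
- Given $g_i$, the transmission delays $s_{ij}$ are independent. Each equals $s\in\{0,\dots,g_i\}$ with probability $\lambda(1-\lambda)^s$, and is otherwise infinite.

The law of $\sigma_i$ is the fictitious-neighbor prior of [1], normalized. Infection times are the unique solution of

$$
t_i=\min\Big\{\sigma_i,\ \min_{j\in\partial i}y_{ji}\Big\},\qquad y_{ij}=t_i+s_{ij}+1, \tag{1}
$$

where values above $L$ are replaced by $\infty$. At time $L$, node $i$ is in state $S$ if $t_i=\infty$, in state $R$ if $t_i+g_i<L$, and in state $I$ otherwise. A node observed as $I$ or $R$ is called *positive*.

*Belief Propagation and its fixed points.* Put $z_{ij}=(y_{ij},y_{ji})$ on each edge. Let $F_i(z_{\partial i})$ be the prior probability that node $i$, on receiving the times $y_{ji}$, emits the times $y_{ij}$ and agrees with its observation. The probability of the snapshot is $Z=\sum_z\prod_iF_i$, and the BP equations are

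$$
M_{i\to j}(z_{ij})\propto\sum_{(z_{il})_{l\ne j}}F_i(z_{\partial i})\prod_{l\in\partial i\setminus j}M_{l\to i}(z_{il}). \tag{2}
$$

These are the equations of [1], with each transmission factor absorbed into its sender.

At a fixed point, let $b(i,\tau)$ be the belief that $i$ is a seed of age $\tau$, and let $P(i,\tau)$ be the corresponding exact posterior probability. Nodes are ranked by $b(i)=\sum_\tau b(i,\tau)$. The expected number of seeds according to BP is

$$
n_{\rm BP}=\sum_i b(i).
$$

A node observed as $S$ forces $z=(\infty,\infty)$ on its edges. The equations therefore live on the subgraph $H$ induced by all other nodes. For $\lambda,\mu\in(0,1)$, every factor on $H$ is strictly positive: take $\sigma_i=0$, with $g_i=L-1$ for an $R$ node and $g_i=L$ otherwise. For strictly positive factors, every minimizer of the Bethe free energy is a BP fixed point [13]. We call these fixed points *dominant* and write $-\log Z_B$ for the minimum.

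*Partial observations on random regular graphs.* Throughout, we fix

$$
k\ge3,\qquad \lambda,\mu\in(0,1),\qquad \frac1{k-1}<\xi<1,\qquad T\ge1,\qquad a>0 .
$$

The graph $G$ is a uniformly random $k$-regular graph on $N$ nodes. The true outbreak has a single, uniformly chosen seed $v$, of age $T$. Each node is unobserved independently with probability $\xi$. Set

$$
\beta=(k-1)\xi,\qquad \ell=\frac{\log N}{\log\beta},\qquad L=\lfloor a\ell\rfloor .
$$

Roughly, $\ell$ is the length of the shortest unobserved route that leaves the outbreak and returns to it.

All results are conditional on the event $\mathcal E$ that some node is observed as $I$ and the component of $v$ in $H$ has at least $\log N$ nodes. Its probability is bounded away from zero (Appendix A). We write "whp" for probability tending to one as $N\to\infty$. Constants $c,C>0$ may depend on the fixed parameters, but not on $N$, $\gamma$ or the fixed point.

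*Locating the seed.* A loose bound on the age does not harm exact inference.

**Proposition 1.** *For every $a>0$ and $\varepsilon>0$ there is $r$ such that, for large $N$, the following holds with probability at least $1-\varepsilon$. For all $\gamma\le N^{-3}$, the exact posterior gives probability at least $1-\varepsilon$ to there being exactly one seed, of age at most $r$ and within distance $r$ of $v$. Moreover, $P(v,T)\ge1/r$.*

BP, in contrast, changes its behavior at $a=1/2$.

**Theorem 1.** *If $a<1/2$, there is $C$ such that*

$$
\sum_{i,\tau}|b(i,\tau)-P(i,\tau)|\longrightarrow0
$$

*in probability, uniformly over $\gamma\le N^{-C}$ and over all BP fixed points.*

**Theorem 2.** *If $1/2<a<1$, there are $c,C>0$ such that whp, for all $\gamma\le N^{-C}$, every BP fixed point satisfies*

$$
\max_{i:\ \mathrm{dist}_G(i,v)\le c\log N}b(i)\ \le\ \gamma^{1/3}\ <\ \frac cN\ \le\ \max_i b(i),
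\qquad
\sum_i\sum_{\tau\le c\log N}b(i,\tau)\le\frac1N .
$$

In this regime, the first node in the BP ranking was never infected, and BP almost entirely rules out a recent start. Picking any positive node would instead give an error of at most $T$. Since the theorem covers all fixed points, no initialization, damping or update schedule can make the equations converge to the right answer.

*Number of seeds and likelihood.* The exact posterior has $1+o(1)$ seeds on average, and $\log Z=\log\gamma+O(\log N)$ (Appendix B). Their BP estimates undergo infinitely many transitions.

**Theorem 3.** *Fix an integer $m\ge1$. There is $C$ such that whp, for all $\gamma\le N^{-4}$, the following hold.*

*(i) If $a<1-1/(m+1)$, every fixed point has $n_{\rm BP}\ge1/m$, and*

$$\log Z_B\le\tfrac1m\log\gamma+C\log N .$$

*(ii) If $a>1-1/m$, then $\log Z_B\ge\frac1m\log\gamma-C\log N$, and every dominant fixed point has*

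$$n_{\rm BP}\le\frac1m+\frac{C\log N}{\log(1/\gamma)} .$$

Thus, as $\gamma\to0$, dominant fixed points find one seed for $a<1/2$, half a seed for $1/2<a<2/3$, a third of a seed for $2/3<a<3/4$, and so on. For $a\ge1$, their total tends to zero in probability whenever $\log(1/\gamma)\gg\log N$. Taking $m=2$ in (ii) shows that the conclusion of Theorem 1 is false for every $a>1/2$.

The mechanism is as follows. BP performs inference on the tree that covers $G$. This tree contains infinitely many copies of the outbreak, and neighboring copies are joined by unobserved paths of length about $\ell$. Once $L>\ell/2$, a seed between two copies can explain both through hidden chains of infection. The chains cost a fixed power of $N$ and save a factor $\gamma$. More generally, about $N^{1-m(1-a)}$ nodes have $m$ such routes of length at most $L$, which gives the positions of the steps.

*Conclusions.* For young outbreaks with percolating unobserved nodes and a small enough prior, the exactness of BP on trees extends asymptotically to random regular graphs up to the age bound $\ell/2$, and no further. In this setting, widening the time window and shrinking the prior are harmless for the exact posterior, but together they can make BP lose the outbreak.

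We have not optimized $C$ and make no claim for $\gamma$ of order $1/N$. Much smaller priors are natural: the unknown-age example of [1] uses $\gamma=10^{-6}$ with $N=1000$, although our asymptotic results make no prediction for that run. They also arise when $G$ is one of many separate communities and $\gamma$ is the inverse population size. The ranking for $a\ge1$, the behavior exactly at the steps, and averages of unconverged iterates remain open.

## Appendix A: Routes through unobserved nodes

We use the configuration model. It is simple with probability bounded away from zero, and is then uniform [14]. Whp, $G$ is connected and the ball of radius $(\log\log N)^2$ about $v$ is a tree.

With probability bounded below, $v$ is observed and still infectious, and the supercritical branching process of unobserved nodes in this ball contains $\log N$ nodes. Hence $\Pr(\mathcal E)\ge c$. Conditioning on simplicity and on $\mathcal E$ therefore multiplies failure probabilities by at most a constant.

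Let $\Omega$ be the set of nodes infected by the true outbreak. It lies within distance $T$ of $v$, so $|\Omega|\le K:=k^{T+1}$. In particular, $H$ has at most $K$ observed nodes.

**Lemma 1.** *For fixed $j\ge1$ and $\delta>0$ there is $\eta>0$ such that whp the following holds. Every connected subgraph of $G$ that contains $v$, has at least $j$ independent cycles, and has at most $\eta\ell$ observed nodes has more than $(j-\delta)\ell$ edges.*

*Proof.* By deleting edges and leaves, reduce a counterexample to one with exactly $j$ independent cycles and no leaf except possibly $v$. It is a subdivision of one of finitely many multigraphs, so there are $\ell^{O(1)}$ possible shapes.

A shape with $e$ edges has $e-j+1$ nodes, all but boundedly many of degree two. Its expected number of copies rooted at $v$ is at most

$$
CN^{e-j}\,[k(k-1)]^e\,(kN)^{-e}=C(k-1)^eN^{-j}.
$$

The probability that at most $\eta\ell$ of its nodes are observed is at most

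$$
\sum_{h\le\eta\ell}\binom{e+1}{h}\xi^{\,e-j+1-h}\le C\xi^eN^{\delta/2}
$$

for small $\eta$. Since $\beta^e\le N^{j-\delta}$, the total expectation is at most $\ell^{O(1)}N^{-\delta/2}\to0$. ∎

**Lemma 2.** *Fix $0<\alpha<1$. Whp, for every node $w$, the nonbacktracking walks in $H$ from $v$ to $w$ of length at most $\alpha\ell$ are simple paths, and there are at most $1/(1-\alpha)$ of them. If there are several, each has an edge used by none of the others.*

*Proof.* Lemma 1 with $j=1$ shows that the walks are simple. With $j=2$, it shows that the union of two of them has exactly one cycle. Any two therefore consist of a common beginning, two internally disjoint arcs, and a common end.

Suppose every edge of a path $W$ is shared with another path. Let $W'$ have the longest common beginning with $W$, and $W''$ the longest common end. These two portions cover $W$, so they meet at a node $u$. Then $W'$ and $W''$ both visit $u$, and they differ both before and after it. This is a contradiction.

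Each path thus has a private edge, and $h\ge2$ paths together have at least $h-1$ independent cycles. They have at most $h\alpha\ell$ edges. For $h=\lfloor1/(1-\alpha)\rfloor+1$ we have $h\alpha<h-1$, contradicting Lemma 1. ∎

**Lemma 3.** *If $1-1/m<\alpha<1$, then whp, given $\mathcal E$, some node is joined to $v$ by $m$ distinct paths in $H$ of length at most $\alpha\ell$.*

*Proof.* The case $m=1$ is trivial. Otherwise fix $1-1/m<\alpha'<\alpha$. Reveal the ball of radius $T+1$ and the outbreak, and explore $H$ breadth first from $v$.

Between depth $T+1$ and depth $r_0=\lfloor\frac12\log_k\log N\rfloor$, the exploration agrees whp with a Galton–Watson process with offspring law $\mathrm{Bin}(k-1,\xi)$. On $\mathcal E$ it is alive at depth $r_0$. Its size there then tends to infinity in probability.

While $o(N)$ nodes have been revealed, pairing a half-edge gives a new unobserved node with conditional probability $\xi-o(1)$. It meets a revealed node with probability $o(1)$. Fix $1<\beta'<\beta$. By Chernoff bounds, a generation with $Q$ unpaired half-edges is followed by one with at least $\beta'Q$, except with probability $Ce^{-cQ}$. These failure probabilities sum to $o(1)$. Stop when first $Q\ge N^{\alpha'}$. At that point $O(N^{\alpha'})$ nodes have been revealed, and for $\beta'$ close to $\beta$ the depth is at most $\alpha\ell-m$.

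Now repeat the following trial. From a half-edge of the last generation, reveal a path of $m$ new unobserved nodes $w_1,\dots,w_m$. Then pair one spare half-edge of each of $w_2,\dots,w_m$. The trial succeeds if the path is found and all these spare half-edges return to the last generation. In that case $w_1$ has the required $m$ paths.

Each trial uses boundedly many half-edges. We can therefore make $cN^{\alpha'}$ trials, each with conditional success probability at least $cN^{-(m-1)(1-\alpha')}$. They all fail with probability at most $\exp(-cN^{1-m(1-\alpha')})\to0$. ∎

## Appendix B: The exact posterior

Let $\mathcal L(w,\tau)$ be the probability of the observed states when $w$ is the only seed and has age $\tau$. The true history involves boundedly many transmission and recovery trials, so $\mathcal L(v,T)\ge c$. We have

$$
Z=\gamma(1-\Gamma)^{N-1}\sum_{w,\tau}\mathcal L(w,\tau)+O\big((N\Gamma)^2\big).
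$$

The error term accounts for two or more seeds, and remains valid if configurations are weighted by their number of seeds. It is $o(\gamma)$ for $\gamma\le N^{-3}$. Hence $c\gamma\le Z\le N\Gamma$, and $P$ is within $o(1)$, in $\ell^1$ norm, of the normalized $\mathcal L$.

*Proof of Proposition 1.* Suppose an outbreak $\Omega'$ of age $\tau$ and size $s$ matches the snapshot. It must still be infectious, must meet the ball of radius $T$ about $v$, and must have no observed node outside that ball.

For fixed $G$ and $\Omega'$, the last two conditions have probability at most $(Ks/N)\,\xi^{s-K}$, over the choice of $v$ and of the observed nodes. The first condition forces one of the first $s$ infected nodes to have $g+1>\tau/s$. This has probability at most $s(1-\mu)^{\tau/s-1}$. Summing over the $N$ possible seeds gives

$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{\tau>r}\sum_w\mathcal L(w,\tau)\Big]
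\le C\sum_{\tau>r}\sum_{s\ge1}s^2\xi^s(1-\mu)^{\tau/s}.
$$

The full double series is at most $C\sum_s s^3\xi^s<\infty$. The right side therefore tends to zero as $r\to\infty$, uniformly in $N$.

A sole seed of age at most $r$ lies within distance $r+T$ of $v$, which leaves boundedly many possibilities. Markov's inequality and $\mathcal L(v,T)\ge c$ prove both claims, after enlarging $r$. ∎

## Appendix C: Fixed points on the covering tree

Fix a BP fixed point. Copy its messages and the observations to the $k$-regular tree covering $G$, and let $\widetilde H$ be the preimage of $H$. Distances between lifted nodes are measured in $\widetilde H$. Each lift $x$ of $v$ carries a copy $\Omega_x$ of $\Omega$, and every positive node belongs to such a copy.

Paths of $\widetilde H$ correspond to nonbacktracking walks in $H$. Lemma 2 therefore gives, whp for each fixed $\delta>0$,

$$
d(x,y)>(1-\delta)\ell\quad\text{for distinct lifts }x,y\text{ of }v. \tag{3}
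$$

For a finite subtree $\Lambda\subset\widetilde H$, let $\mathcal A_\Lambda$ be the event that its positive nodes have their observed states and that none of its nodes transmits, by time $L$, to a node observed as $S$. Give $X_\Lambda$ and the times entering $\Lambda$ the weight

$$
\prod_{i\in\Lambda}\mathrm{prior}(X_i)\ \mathbf 1[\mathcal A_\Lambda]
\prod_{i\in\Lambda,\ j\in\widetilde H\setminus\Lambda,\ j\sim i}M_{j\to i}(z_{ij}), \tag{4}
$$

with all other times computed from (1). Summing out a leaf is an application of (2). The normalized weights are thus consistent. They define a probability measure $\nu$ whose marginal at every lift of a node is that node's BP belief. This is the usual Gibbs measure associated with a fixed point [10].

Infection crosses at most one edge per step. Consequently, changing $X_u$ does not affect the messages in (4) when $u$ is farther than $L$ from the boundary of $\Lambda$.

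**Lemma 4.** *If $u$ is farther than $\tau$ from every positive node, then $\nu(\sigma_u=L-\tau)\le2\gamma$.*

*Proof.* Replace $\sigma_u$ by $\infty$. No infection becomes earlier, and no positive node changes its infection time. The observations remain satisfied, and the weight (4) is multiplied by $(1-\Gamma)/\gamma$. ∎

Call a finite subtree $U\subset\widetilde H$ *separated* if no positive node outside $U$ is within distance $L+1$ of it.

**Lemma 5.** *Let $U$ be separated. On $U$ we can write $\nu=\mathbb Q(\,\cdot\mid\mathcal A)$, where $\mathbb Q$ and $\mathcal A$ have the following properties.*

*(a) Under $\mathbb Q$, the variables $X_U$ have the prior law. Each edge $e$ of $\widetilde H$ entering $U$ carries an entrance time $Y_e$. These times are independent of each other and of $X_U$. Together with $X_U$, they determine the epidemic in $U$.*

*(b) The event $\mathcal A$ implies $\mathcal A_U$. It holds whenever $\mathcal A_U$ holds and nothing is transmitted out of $U$ by time $L$.*

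*(c) We have $\mathbb Q(Y_e=\infty)\ge\mu(1-\lambda)^k$. If the branch behind $e$ has no positive node within distance $2L$ of $U$, then $\mathbb Q(Y_e<\infty)\le2k^L\Gamma$.*

*Proof.* Let $\Lambda$ be the $(2L+2)$-neighborhood of $U$. For each branch of $\Lambda\setminus U$, normalize its part of (4), computed with no transmission arriving from $U$. Let $Y_e$ be the time at which the branch then transmits to $U$. Let $\mathbb Q$ be the product of these branch laws and the prior on $U$, and set $\mathcal A=\mathcal A_\Lambda$.

Suppressing transmissions from $U$ does not alter the outer messages. By separation, it does not alter positive nodes in the branches. It also cannot infect an $S$ node. Hence $\mathcal A$ implies all the constraints built into $\mathbb Q$, and conditioning on $\mathcal A$ recovers (4). On a tree, an infection that leaves $U$ and returns arrives too late to matter. This proves (a) and (b).

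For (c), let $j$ be the outer endpoint of $e$. Setting $g_j=0$ and all its delays to $\infty$ preserves the branch constraints and gives $Y_e=\infty$. This choice has prior probability $\mu(1-\lambda)^k$, which proves the first bound. For the second, a finite $Y_e$ requires a seed among the at most $k^L$ branch nodes within distance $L$ of $U$. The proof of Lemma 4 applies to each of them under the branch law. ∎

We also need an inexpensive way to satisfy the observations. The *fast pattern* on a connected subgraph $U$ sets $s_{ij}=0$ along its edges and $s_{ij}=\infty$ on all other edges out of its nodes. It sets $g_i=L$ at nodes observed as $I$, and $g_i=0$ at the other nodes of $U$.

If $U$ has $O(\log N)$ nodes and boundedly many positive nodes, the fast pattern has prior probability at least $N^{-C}$. Under this pattern, the observations on $U$ hold exactly when every positive node is *reached in time*: by time $L$ for an $I$ node, and by time $L-1$ for an $R$ node. No other choice of delays reaches a node sooner.

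## Appendix D: Accuracy below the threshold

*Proof of Theorem 1.* Choose $\delta>0$ with $2a+2\delta<1$. Fix a lift $x$ of $v$ and a node $p\in\Omega_x$ observed as $I$. Let $B$ be the ball of radius $L+T$ about $x$ in $\widetilde H$.

The seed that infects $p$ lies in $B$. By Lemma 2, $B$ projects injectively to $G$. By Lemma 4, the nodes outside its projection have total seed belief at most $2N\Gamma=o(1)$.

**Step 1: there is only one seed in $B$.** Let $D\ge1$ be a constant, chosen in Step 2. For $w,w'\in B$, let $U$ be the $D$-neighborhood of $\Omega_x\cup[x,w]\cup[x,w']$, where brackets denote paths. It has $O(\log N)$ nodes and is separated by (3).

Only boundedly many branches contain a positive node within distance $2L$ of $U$. To see this, cover $U$ by boundedly many balls of radius $\delta\ell$. Each such positive node belongs to some $\Omega_y$, with $y$ within distance $(2a+2\delta)\ell$ of one of the centers. Lemma 2 bounds the number of these lifts $y$.

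For $\gamma\le N^{-C}$ with $C$ large, Lemma 5(c) now gives $\mathbb Q(\text{all }Y_e=\infty)\ge c$. With no entrances, we can make $x$ the only seed in $U$ and repeat the true history. Therefore

$$
\mathbb Q(\mathcal A)\ge c\gamma. \tag{5}
$$

Distinct $w,w'$ are thus both seeds with $\nu$-probability at most $C\Gamma^2/\gamma$. Since $|B|\le N$, the expected number of pairs of seeds in $B$ is $o(1)$.

**Step 2: the seed is young.** Take $w'=w$, and run the prior epidemic inside $U$ from the sole seed $w$, of age $\tau$. Let $W(w,\tau)$ be the probability that $p$ is infectious at time $L$ and that no node observed as $S$ has been hit.

If $w$ is the only seed in $B$ and has age $\tau$, then $\mathcal A$ implies this event. Indeed, $p$ is infected along $[w,p]$, and removing other infections cannot create a transmission to an $S$ node. By (5),

$$
\nu(w\text{ is the only seed in }B,\text{ of age }\tau)\le C\,W(w,\tau). \tag{6}
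$$

We estimate the sum of these weights on a tree with independently observed nodes. This is legitimate because the exploration to depth $L+T+D+1$, including its observed boundary, has expected size $O(\beta^L)=o(\sqrt N)$. It can therefore be coupled whp with the exploration in the configuration model.

Write the path as $p=p_0,p_1,\dots,p_n=w$. For $D\le j<n$, let $A_j$ count $p_j$ together with the nodes of its $k-2$ side subtrees that its infection reaches within $D$ steps. The event defining $W$ has three requirements:

- All delays along the path toward $p$ are finite.
- $\sum_{j=0}^n(g_{p_j}+1)>\tau$.
- All nodes counted by the $A_j$ are unobserved, except possibly those within $T$ edges of $x$.

The last requirement holds because $p_j$ is infected by time $L-D$. For small $\theta>0$, put

$$
\rho=(k-1)\,\mathbb E\Big[e^{\theta(g_{p_j}+1)}\,\mathbf 1\{s_{p_jp_{j-1}}<\infty\}\,\xi^{A_j}\Big].
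$$

The factors for different $j$ are independent. Averaging over the observed set gives

$$
\mathbb E\,W(w,\tau)\le Ce^{-\theta\tau}\Big(\frac{\rho}{k-1}\Big)^n. \tag{7}
$$

We can arrange that $\rho<1$. Let $f$ be the generating function of the number of finite delays on $k-1$ edges out of a node. Let $u$ be the expectation of $\xi$ raised to the total progeny of this branching process. Then $u=\xi f(u)$ and $u\le\xi$. At $\theta=0$ and $D=\infty$, convexity of $f$ gives

$$
\rho=\xi f'(u)\le\frac{\xi-u}{1-u}<1.
$$

By dominated convergence, the strict inequality persists for small $\theta>0$ and large finite $D$.

Sum (7) over $w$, over $\tau>r$, and over the at most $K$ possible positions of $p$. The result is at most $Ce^{-\theta r}$. By (6), Step 1 and Markov's inequality, the total belief on ages above $r$ tends to zero in probability as $N\to\infty$ and then $r\to\infty$. This is uniform over fixed points and over $\gamma$, since $W$ depends on neither.

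**Step 3: young seeds have the right weights.** Fix $r$, and now let $U$ be the ball of radius $2r+T+1$ about $x$. By (3) and Lemma 5(c), the probability of any entrance is $o(1)$, and (5) holds again. The corresponding ball in $G$ is whp a tree. Hence, for $\tau\le r$ and $d(w,x)\le r+T$,

$$
\mathbb Q(\mathcal A,\ w\text{ is the only seed in }U,\text{ of age }\tau)
=\gamma\big(\mathcal L(w,\tau)+o(1)\big).
$$

By Step 1, it follows that $b(w,\tau)=\kappa\mathcal L(w,\tau)+o(1)$, with the common bounded factor $\kappa=\gamma/\mathbb Q(\mathcal A)$.

Both $b$ and $P$ have total mass $1+o(1)$, and they are asymptotically proportional on this finite set. By Step 2 and Appendix B, both have arbitrarily small mass outside it when $r$ is large. Letting $N\to\infty$ and then $r\to\infty$ proves the theorem. ∎

## Appendix E: Loss of the seed above the threshold

*Proof of Theorem 2.* Choose $\delta>0$ with $(1+\delta)/2<a<1-3\delta$. Lemma 3 with $m=2$ gives distinct lifts $x,y$ of $v$ such that $d(x,y)\le(1+\delta)\ell$.

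**Step 1: all other copies are far away.** We claim that every third lift $z$ satisfies

$$
d(z,[x,y])\ge(1-2\delta)\ell. \tag{8}
$$

We may assume that $z$ is in the same component. Project the subtree spanned by $x,y,z$ to a subgraph $J\subset H$. If $J$ has two independent cycles, Lemma 1 gives it more than $(2-\delta)\ell$ edges, and (8) follows.

Otherwise, $J$ has no leaf except possibly $v$. It is therefore a cycle of some length $l_1$, joined to $v$ by a stem of length $l_2\ge0$. By Lemma 1, $l_1+l_2>(1-\delta)\ell$. The covering tree of $J$ is a line with stems at spacing $l_1$, and the lifts of $v$ are their tips.

The stem of $z$ cannot lie between those of $x$ and $y$, since that would give $d(x,y)\ge2(l_1+l_2)>(1+\delta)\ell$. Hence $d(z,[x,y])\ge l_1+l_2$, which proves (8).

**Step 2: nearby seeds have small belief.** Let $u$ be joined to $v$ by a path in $H$ of length at most $\delta\ell$. Lift this path from $x$ and from $y$, with endpoints $u_x$ and $u_y$. Let $U$ consist of these two lifted paths together with $[x,y]$, $\Omega_x$ and $\Omega_y$. It has $O(\log N)$ nodes and is separated by (8). Apply Lemma 5.

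Let $E_x$ be the event that the entrances alone, spreading at unit speed in $U$, reach every positive node of $\Omega_x$ in time. Define $E_y$ likewise, and put

$$
p_x=\mathbb Q(E_x),\qquad p_y=\mathbb Q(E_y),\qquad q=\max\{\gamma,\ p_xp_y\}.
$$

Both events are decreasing in the independent variables $Y_e$. Harris's inequality [15] says that such events are positively correlated, so $\mathbb Q(E_x\cap E_y)\ge p_xp_y$.

Under the fast pattern, $\mathcal A$ holds on $E_x\cap E_y$. It also holds if a middle node of $[x,y]$ is seeded at time zero, because $(1+\delta)\ell/2+T+1\le L-1$. Therefore

$$
\mathbb Q(\mathcal A)\ge N^{-C}q. \tag{9}
$$

By (3), the node $u_x$ is farther than $L$ from $\Omega_y$. If $u_x$ is a seed and $\mathcal A$ holds, then either $E_y$ holds or $U$ contains a second seed. Consequently,

$$
\mathbb Q(\mathcal A,\ u_x\text{ is a seed})\le\Gamma\,(p_y+|U|\Gamma)\le N\gamma\,(p_y+\gamma).
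$$

The same bound holds with $x$ and $y$ exchanged. Both $u_x$ and $u_y$ are seeds with $\nu$-probability $b(u)$. Multiplying the two bounds and using (9), we obtain

$$
b(u)^2\le N^{C'}\,\frac{\gamma^2(p_x+\gamma)(p_y+\gamma)}{q^2}
\le\frac{4N^{C'}\gamma^2}{q}\le4N^{C'}\gamma .
$$

Thus $b(u)\le\gamma^{1/3}$ once $\gamma$ is a sufficiently small power of $N$.

**Step 3: distances in $G$, and ages.** Let $u$ be within distance $c\log N$ of $v$ in $G$, with $c$ small. If its distance from $v$ in $H$ exceeds $L+T$, then $b(u)\le2\Gamma\le\gamma^{1/3}$ by Lemma 4.

Otherwise, consider a shortest path from $v$ to $u$ in $G$ and one in $H$. Their union has fewer than $(1-\delta)\ell$ edges and at most $\eta\ell$ observed nodes. By Lemma 1 it has no cycle, so the paths coincide and Step 2 applies.

For ages $\tau\le\delta\ell-T$, every node is covered by either Step 2 or Lemma 4. These ages therefore have total belief at most $N\gamma^{1/3}+2N\Gamma\le1/N$.

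Finally, Theorem 3(i), proved independently below, gives $n_{\rm BP}\ge1/m$ for some fixed $m$. Hence $\max_i b(i)\ge1/(mN)$. ∎

## Appendix F: Bethe free energy and fractional seeds

Split $F_i=F_i^0+F_i^1$ according to the indicator $\chi_i$ that $i$ is a seed. Consider families $\mathbf b$ of distributions $\mathbf b_i$ of $(\chi_i,z_{\partial i})$ with matching edge marginals $\mathbf b_{ij}$. The negative Bethe free energy is

$$
\Phi_\gamma(\mathbf b)=\sum_i\Big(\mathbb E_{\mathbf b_i}\log F_i^{\chi_i}+\mathsf S(\mathbf b_i)\Big)-\sum_{ij}\mathsf S(\mathbf b_{ij}),
$$

where $\mathsf S$ is Shannon entropy. Maximizing over the conditional laws of the $\chi_i$ recovers the usual functional for the factors $F_i$. Thus $\log Z_B=\max\Phi_\gamma$. At a maximizer, $n(\mathbf b)=\sum_i\mathbb E_{\mathbf b_i}\chi_i$ equals $n_{\rm BP}$.

Vontobel's theorem [12] states that, for nonnegative factors,

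$$
Z_B=\limsup_{h\to\infty}\ \langle Z\rangle_h^{1/h},
$$

where $\langle Z\rangle_h$ is the average partition function over all $h$-fold covers. In our model, each of these partition functions is the probability of a snapshot. Hence $Z_B\le1$ for every admissible prior.

The prior enters $F_i^0$ only through a factor $1-\Gamma$, and $F_i^1$ only through a factor $\Gamma$. Comparing with the prior for which $\Gamma=1/N$ gives, for every $\mathbf b$,

$$
\Phi_\gamma(\mathbf b)\le n(\mathbf b)\log(N\Gamma)+2. \tag{10}
$$

*Proof of Theorem 3(i).* Under $\nu$, some seed lies within distance $L+T$ of a given lift of $v$. Apply Lemma 2 with $a<\alpha<1-1/(m+1)$. Each node of $G$ then has at most $m$ lifts in this ball, so

$$
1\le m\sum_i b(i).
$$

This holds at every fixed point. Applying (10) at a dominant one gives the upper bound on $\log Z_B$. ∎

*Proof of Theorem 3(ii).* Choose $1-1/m<\alpha<\min\{a,1\}$. By Lemma 3, some node $w$ has distinct paths $W_1,\dots,W_m$ to $v$ in $H$, each of length at most $\alpha\ell\le L-T-1$. If $m>1$, each has a private edge by Lemma 2.

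Build an $m$-fold cover of $G$, with sheets indexed modulo $m$. Crossing the private edge of $W_j$ toward $v$ increases the sheet index by $j$, and all other edges preserve it. The lifts of these paths from $(w,0)$ then end at all $m$ lifts of $v$.

Let $U$ be their union with the $m$ lifted outbreaks. It has $O(\log N)$ nodes, and it joins $(w,0)$ to every positive node of the cover by a path of length at most $L-1$. Make $(w,0)$ the only seed, at time zero, and use the fast pattern on $U$. All observations on the cover are satisfied. The product of the factors in this configuration is at least

$$
\gamma(1-\Gamma)^{mN}N^{-C}\ge\gamma N^{-C'}.
$$

Average the configuration over the sheets to obtain a locally consistent family $\mathbf b^*$. Its node entropies are nonnegative. Its edge entropies are at most $\log m$ on $O(\log N)$ edges and vanish elsewhere. Therefore

$$
\log Z_B\ge\Phi_\gamma(\mathbf b^*)\ge\frac1m\log\gamma-C\log N.
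$$

Combining this with (10) at a dominant fixed point, and using $\gamma\le N^{-4}$, we get

$$
n_{\rm BP}\le\frac{m^{-1}\log(1/\gamma)+C\log N+2}{\log(1/\gamma)-2\log N}
\le\frac1m+\frac{C'\log N}{\log(1/\gamma)}.\qquad∎
$$
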